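# The Approximation Exponent of Discrete Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the approximation error of a discrete restricted Boltzmann machine depends on the division of its hidden states among its hidden units. Let the parameter count be a fraction $\alpha<1$ of the number of visible states. For a fixed number of visible units with large alphabets and $m$ hidden units of equal size, we show that the maximal Kullback–Leibler error is $m^{-2\alpha/(1-\alpha)+o(1)}$. For unequal hidden units, under mild conditions, $\log m$ is replaced by the entropy of their sizes. A uniformly random target has the same exponent. The lower bound comes from the Hilbert function of the model and applies to all state spaces. The matching construction encodes the target in monotone lattice paths through the hidden state space.

## 1 Introduction

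In a discrete restricted Boltzmann machine (RBM), a layer of finite-valued visible variables interacts with a layer of finite-valued hidden variables, and there are no interactions within a layer. A given number of parameters can be spent on one hidden unit with many states, which gives a naïve Bayes model, on many binary units, or on anything in between.

Montúfar and Morton (2015) bounded the approximation errors of all these models. Their bound depends on the hidden layer only through $d_{\mathcal Y}=1+\sum_j(|\mathcal Y_j|-1)$, where $\mathcal Y_j$ is the state space of the $j$-th hidden unit. It therefore does not separate hidden layers with the same parameter count. Montúfar, Rauh, and Ay (2013) suggested that, at equal parameter count, models with more hidden units should be spread more evenly over the probability simplex. They noted that the lower bounds needed to decide this were available only for exponential families.

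We confirm this suggestion for large visible alphabets and find the exact exponent. Let $\alpha<1$ be the ratio of the parameter count to the number of visible states. Any exponential family with that many parameters has maximal error at least $\log(1/\alpha)$. We show that the maximal error of the RBM is
$$
\exp\Big(-\Big(\frac{2\alpha}{1-\alpha}+o(1)\Big)H_{\mathcal Y}\Big),
$$
where $H_{\mathcal Y}$ is the entropy of the sizes of the hidden units. The precise hypotheses are in Theorem 6. For hidden units of equal size, the error tends to zero if and only if their number tends to infinity, however small the fixed fraction $\alpha>0$ is.

Earlier work includes error bounds for binary RBMs (Montúfar, Rauh, and Ay, 2011), smaller binary universal approximators (Montúfar and Rauh, 2017), the exact error of one small RBM (Seigal and Montúfar, 2018), and results on exponential families (Rauh, 2013; Alexandr and Hoşten, 2023). For large alphabets we know of no earlier improvement of the bounds of Montúfar and Morton.

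Our lower bound builds on the polynomial method for plank problems (Ortega-Moreno, 2021; Zhao, 2022; Glazyrin et al., 2021) and on the method of multiplicities (Dvir et al., 2013). Related estimates for tubes around algebraic sets use the degrees of defining equations (Basu and Lerario, 2023). Our construction uses the parallel slicings of Montúfar and Morton and a variant of the Hamming ball arguments of Cueto et al. (2010). The idea that activation patterns store information beyond the parameter count is familiar from Maass (1994) and Yarotsky (2018). The way we exploit it is related to write-once memories (Rivest and Shamir, 1982) and to approximation by permuting weights (Cai et al., 2025).

Section 2 fixes notation and recalls the known bounds. Section 3 proves a lower bound for every discrete RBM (Theorem 3). Section 4 states the exact exponent (Theorem 6) and the corresponding threshold for universal approximation (Proposition 8). Section 5 shows how to use the weights of one visible unit efficiently (Lemma 12). Section 6 does this for all visible units at once (Proposition 14) and completes the proofs.

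## 2 Preliminaries

### 2.1 Discrete restricted Boltzmann machines

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_n$ and $\mathcal Y=\mathcal Y_1\times\cdots\times\mathcal Y_m$, where $\mathcal X_i=\{0,\dots,a_i\}$ and $\mathcal Y_j=\{0,\dots,b_j\}$ with $a_i,b_j\ge1$. Put $a_0=b_0=1$ and
$$
d_{\mathcal X}=\sum_{i=0}^n a_i,\qquad d_{\mathcal Y}=\sum_{j=0}^m b_j,\qquad \alpha=\frac{d_{\mathcal X}d_{\mathcal Y}}{|\mathcal X|}.
$$

Let $A^{(\mathcal X)}$ be the matrix whose rows are the constant function $1$ and the indicator functions of the events $x_i=v$, for $v\ne0$. Define $A^{(\mathcal Y)}$ likewise, and let $A=A^{(\mathcal X)}\otimes A^{(\mathcal Y)}$. The model $\operatorname{RBM}_{\mathcal X,\mathcal Y}$ consists of the distributions
$$
p_\theta(x)=\frac1{Z(\theta)}\sum_{y\in\mathcal Y}\exp\langle\theta,A_{(x,y)}\rangle,\qquad\theta\in\mathbb R^{d_{\mathcal X}d_{\mathcal Y}}. \tag{1}
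$$
After normalization there are $d_{\mathcal X}d_{\mathcal Y}-1$ parameters.

A function on a product set is *additive* if it is a sum of functions of one coordinate each. The distributions (1) are exactly those proportional to $e^f$, where
$$
f=\ell_0+\sum_{j\in[m]}\log\sum_{y=0}^{b_j}e^{\ell_{j,y}}\qquad\text{with all }\ell_0,\ell_{j,y}\text{ additive on }\mathcal X. \tag{2}
$$

We define the *layer entropies*
$$
H_{\mathcal X}=\sum_{i=0}^n\frac{a_i}{d_{\mathcal X}}\log\frac{d_{\mathcal X}}{a_i},\qquad
H_{\mathcal Y}=\sum_{j=0}^m\frac{b_j}{d_{\mathcal Y}}\log\frac{d_{\mathcal Y}}{b_j}.
$$
They are at most $\log(n+1)$ and $\log(m+1)$, respectively. If the hidden units have equal size, then also $H_{\mathcal Y}\ge\log m$.

### 2.2 Approximation errors

Let $\Delta(\mathcal X)$ be the probability simplex and $D(p\|\hat p)=\sum_xp(x)\log(p(x)/\hat p(x))$. The divergence from a model is the infimum over its members $\hat p$. We write
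$$
D_{\mathcal X,\mathcal Y}=\sup_{p\in\Delta(\mathcal X)}D(p\|\operatorname{RBM}_{\mathcal X,\mathcal Y}).
$$
The model is a *universal approximator* if $D_{\mathcal X,\mathcal Y}=0$.

Enlarging the visible alphabets cannot decrease $D_{\mathcal X,\mathcal Y}$. Indeed, conditioning a distribution of the larger model on $\mathcal X$ gives a member of $\operatorname{RBM}_{\mathcal X,\mathcal Y}$, and does not increase its divergence from a target supported on $\mathcal X$.

If $\vartheta$ is the angle between the unit vectors $\sqrt p$ and $\sqrt{\hat p}$, then Jensen's inequality gives
$$
D(p\|\hat p)\ge-2\log\sum_x\sqrt{p(x)\hat p(x)}=-2\log\cos\vartheta\ge\vartheta^2. \tag{3}
$$

The next two results serve for comparison.

**Theorem 1** (Montúfar and Morton, 2015, Theorem 16). *For every nonempty $\Lambda\subseteq[n]$ with $d_{\mathcal Y}\ge\prod_{i\notin\Lambda}|\mathcal X_i|$,*
$$
D_{\mathcal X,\mathcal Y}\le\log\frac{\prod_{i\in\Lambda}|\mathcal X_i|}{\max_{i\in\Lambda}|\mathcal X_i|}.
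$$

**Theorem 2** (Rauh, 2013). *An exponential family of dimension $k$ on $\mathcal X$ has maximal error at least $\log(|\mathcal X|/(k+1))$.*

For $n$ alphabets of large size $q$ and fixed $\alpha<1$, Theorem 1 gives $\log q$. The mixtures with disjoint supports in its proof can be refined to give a constant depending on $n$ and $\alpha$. By Theorem 2, no argument through a single exponential subfamily can go below $\log(1/\alpha)$.

## 3 Hilbert functions and lower bounds

In this section the state spaces are arbitrary.

**Theorem 3.** *Suppose that $\alpha<1$. Outside a subset of $\Delta(\mathcal X)$ of relative volume at most $2^{-|\mathcal X|}$, every distribution $p$ satisfies*
$$
D(p\|\operatorname{RBM}_{\mathcal X,\mathcal Y})\ \ge\ \frac{88^{-2/(1-\alpha)}}{30}\,\exp\Big(-\frac{2\alpha}{1-\alpha}(H_{\mathcal X}+H_{\mathcal Y})\Big).
$$

Thus, for fixed $n$, $m$, and $\alpha$, the error is bounded away from zero however many states the units have. When all units are binary, the bound is at least $c_\alpha2^{-2\alpha n/(1-\alpha)}$ with $c_\alpha>0$.

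Put $\nu=|\mathcal X|$, and let $\mu$ be the uniform probability measure on the unit sphere of $\mathbb R^\nu$. For a subset $S$ of the sphere, let $h_S(N)$ be the dimension of the space of functions on $S$ given by homogeneous polynomials of degree $N$. We first show that a set with a small Hilbert function $h_S$ has a small neighborhood.

**Lemma 4.** *Let $N\ge\nu$. The set of points at angular distance less than $\nu/(2eN)$ from $S$ has measure at most*
$$
4^\nu\,h_S(N-\nu+1)\Big/\binom{N+\nu-1}{\nu-1}.
$$

*Proof.* The forms of degree $N$ make up a subspace of $L^2(\mu)$ of dimension $\Pi=\binom{N+\nu-1}{\nu-1}$. Let $V$ consist of those whose partial derivatives of order $\nu-1$ all vanish on $S$. There are $\binom{2\nu-2}{\nu-1}\le4^{\nu-1}$ such derivatives, so
$$
\Pi-\dim V\le4^{\nu-1}h_S(N-\nu+1).
$$
By Euler's identity, all derivatives of lower order, including order zero, also vanish on $S$.

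Choose an orthonormal basis $(G_k)$ of $V$ and set $K(z,z')=\sum_kG_k(z)G_k(z')$. For an orthonormal basis of all forms of degree $N$, the sum of squares is rotation invariant and hence equals $\Pi$. Extending $(G_k)$ to such a basis shows that $K(z,z)\le\Pi$. By Cauchy–Schwarz, $|K(z,z')|\le\Pi$. The mean of $K(z,z)$ is $\dim V$, so Markov's inequality gives
$$
\mu\{z:K(z,z)<\Pi/2\}\le2(\Pi-\dim V)/\Pi.
$$

It remains to show that any $z$ with $K(z,z)\ge\Pi/2$ is far from $S$. Let $z'\in S$ be at angle $\vartheta$ from $z$. On a great circle through both points, $K(z,\cdot)$ is a trigonometric polynomial of degree at most $N$. It is bounded by $\Pi$ and has a zero of order at least $\nu$ at $z'$. Bernstein's inequality bounds its $\nu$-th derivative by $N^\nu\Pi$. Taylor's formula at $z'$ yields
$$
\frac\Pi2\le\frac{(N\vartheta)^\nu}{\nu!}\,\Pi\le\Big(\frac{eN\vartheta}{\nu}\Big)^\nu\Pi.
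$$
Hence $\vartheta\ge\nu/(2eN)$. ∎

**Lemma 5.** *Let $S=\{z:(z_x^2)_x\in\operatorname{RBM}_{\mathcal X,\mathcal Y}\}$, $P=d_{\mathcal X}d_{\mathcal Y}$, and $H=H_{\mathcal X}+H_{\mathcal Y}$. For all $N'\le N$,*
$$
h_S(N')\le\frac{2^\nu}{N+1}\Big(e^{1+H}\big(1+N/P\big)\Big)^P.
$$

*Proof.* On $S$, a monomial of degree $N'$ is one of $2^\nu$ square-free monomials times a monomial in the probabilities $z_x^2=p_\theta(x)$. Fix the square-free factor. This fixes the degree $k\le N$ of the other factor. By (1), that factor is a linear combination of the functions $Z(\theta)^{-k}e^{\langle\theta,u\rangle}$, where $u$ is a sum of $k$ columns of $A$.

The rows of $A$ fall into blocks of sizes $a_ib_j$, for $0\le i\le n$ and $0\le j\le m$. Each column has at most one nonzero entry in each block, and that entry is $1$. The block $(0,0)$ is the constant row. The number of possible $u$ is therefore at most
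$$
\prod_{(i,j)\ne(0,0)}\binom{N+a_ib_j}{a_ib_j}
\le\frac1{N+1}\prod_{i,j}\Big(\frac{e(N+P)}{a_ib_j}\Big)^{a_ib_j}.
$$
The claim follows from $\sum_{i,j}a_ib_j\log\big(P/(a_ib_j)\big)=PH$. ∎

*Proof of Theorem 3.* Let $t=\lfloor(88e^{\alpha H})^{1/(1-\alpha)}\rfloor$ and $N=t\nu$. We have $P=\alpha\nu$ and
$$
\binom{N+\nu-1}{\nu-1}\ge(1+t)^{\nu-1},\qquad 1+\frac NP\le\frac{1+t}\alpha,\qquad\Big(\frac e\alpha\Big)^\alpha\le e.
$$
By Lemmas 4 and 5, the points at angular distance less than $1/(2et)$ from $S$ have measure at most
$$
\frac{1+t}{N+1}\Big(\frac{8e\cdot e^{\alpha H}}{(1+t)^{1-\alpha}}\Big)^\nu\le\Big(\frac{8e}{88}\Big)^\nu\le4^{-\nu}.
$$
Let $z$ be any other point of the sphere and put $p=(z_x^2)_x$. Since $S$ is invariant under sign changes, (3) gives $D(p\|\operatorname{RBM}_{\mathcal X,\mathcal Y})\ge(2et)^{-2}$. This implies the stated inequality, because $4e^2<30$.

The image of $\mu$ under $z\mapsto p$ is the Dirichlet distribution with all parameters $1/2$. Relative to it, the uniform distribution on $\Delta(\mathcal X)$ has density
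$$
\frac{\Gamma(\nu)}{\Gamma(\nu/2)}\,\pi^{\nu/2}\prod_x\sqrt{p(x)}\le\nu^{\nu/2}\pi^{\nu/2}\nu^{-\nu/2}<2^\nu.
$$
The exceptional set thus has relative volume at most $2^{-\nu}$. ∎

## 4 The approximation exponent

In this section we state that the exponent in Theorem 3 is attained. Consider a sequence of models with a fixed number $n\ge2$ of visible units and $|\mathcal X|\to\infty$. We use three conditions.

- **(A1)** The visible alphabets are comparable: $\max_i|\mathcal X_i|=O(\min_i|\mathcal X_i|)$.
- **(A2)** No hidden unit dominates: $\max_jb_j=o(d_{\mathcal Y})$.
- **(A3)** The hidden entropy is not degenerate: $\log m=O(H_{\mathcal Y})$.

Condition (A2) implies $m\to\infty$ and $H_{\mathcal Y}\to\infty$. Hidden units of equal size satisfy (A2) and (A3) as soon as $m\to\infty$, at any rate.

**Theorem 6.** *Assume (A1)–(A3) and $\alpha\to\alpha_0\in(0,1)$. Then*
$$
D_{\mathcal X,\mathcal Y}=\exp\Big(-\Big(\frac{2\alpha_0}{1-\alpha_0}+o(1)\Big)H_{\mathcal Y}\Big).
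$$
*The same formula holds for the expected error of a target drawn uniformly from $\Delta(\mathcal X)$. For hidden units of equal size, both errors are $m^{-2\alpha_0/(1-\alpha_0)+o(1)}$.*

**Example 7.** Take two visible units with $q$ states each and $d_{\mathcal Y}=q/4$, so that $\alpha_0=1/2$. The following hidden layers all have the same parameter count.

| Hidden layer | Maximal error |
|---|---|
| One unit | at least $\log4$ |
| Units with about $\sqrt q$ states | $q^{-1+o(1)}$ |
| Half of $d_{\mathcal Y}$ in such units and half in binary units | $q^{-3/2+o(1)}$ |
| Binary units | $q^{-2+o(1)}$ |

The last three rows follow from Theorem 6. For the first, let $p$ be uniform on the diagonal, and let $\hat p$ be a mixture of $q/4$ product distributions with weights $\lambda_y$. Subadditivity of the square root and Cauchy–Schwarz give $\sum_x\sqrt{p(x)\hat p(x)}\le q^{-1/2}\sum_y\sqrt{\lambda_y}\le1/2$. Now apply (3).

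The exponent diverges as $\alpha_0\to1$. Beyond that point, a degenerate case of the same construction gives error zero.

**Proposition 8.** *Assume (A1), (A2), and $\liminf\alpha>1$. Then all but finitely many models in the sequence are universal approximators.*

For alphabets of size $q$, this replaces the threshold $d_{\mathcal Y}\ge q^{n-1}$ of Theorem 1 by $(1+o(1))q^{n-1}/n$. Spending one hidden state on each ball of a radius-one covering code would not achieve this, since such codes have at least $q^{n-1}/(n-1)$ words (Rodemich, 1970).

The exponent has a simple informal explanation. An error of order $\eta^2$ requires about $\log(1/\eta)$ nats of information per visible state. Each parameter supplies $\log(1/\eta)$ nats through its value. In addition, each symbol of each visible alphabet can select a monotone lattice path through $\mathcal Y$. There are $(d_{\mathcal Y}-1)!/\prod_jb_j!$ such paths, which supplies about $H_{\mathcal Y}$ further nats per parameter. Balancing gives $\alpha\big(\log(1/\eta)+H_{\mathcal Y}\big)=\log(1/\eta)$. The next two sections prove that almost all of this information can be used.

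## 5 Gates and lattice paths

The *weight* of a set $J\subseteq[m]$ of hidden units is $b(J)=\sum_{j\in J}b_j$. Let $\mathcal L_J$ be the closure in $\mathbb R^{\mathcal X}$ of the set of functions (2) with the outer sum restricted to $J$. Then $0\in\mathcal L_J$, and $\mathcal L_J+\mathcal L_{J'}\subseteq\mathcal L_{J\cup J'}$ for disjoint $J$ and $J'$. If $f\in\mathcal L_{[m]}$, then the distribution $\hat p\propto e^f$ is a strictly positive limit of model distributions, so $D(p\|\operatorname{RBM}_{\mathcal X,\mathcal Y})\le D(p\|\hat p)$.

### Boxes and gates

A *box* is a product of subsets of the visible alphabets. The first lemma is a form of Theorem 15 of Montúfar and Morton (2015).

**Lemma 9.** *If $\mathcal X$ is partitioned into at most $b(J)$ boxes and $f$ is additive on each of them, then $f\in\mathcal L_J$.*

*Proof.* Give each box $\mathcal B=\prod_i\mathcal B_i$ its own nonzero state of a unit in $J$. For that state use the function $\ell_{\mathcal B}+C-M|\{i:x_i\notin\mathcal B_i\}|$, where $\ell_{\mathcal B}$ is an additive extension of $f|_{\mathcal B}$. Use $0$ for the zero states, $-M$ for all remaining states, and $\ell_0=-C$. As $M\to\infty$, the function (2) tends to $\log(1+e^{f+C})-C$. This tends to $f$ as $C\to\infty$. ∎

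**Definition 10.** A *gate* is a pair $(\gamma,\pi)$ of additive functions on $\mathcal X$ such that $\gamma$ has no zero. It is *open* at $x$ if $\gamma(x)>0$.

**Lemma 11.** *Give each unit $j\in J$ gates $(\gamma_{j,l},\pi_{j,l})$, $l\in[b_j]$, with $\gamma_{j,1}\ge\dots\ge\gamma_{j,b_j}$. Put*
$$
G=\sum_{j,l}\mathbf 1[\gamma_{j,l}>0]\,\gamma_{j,l},\qquad F=\sum_{j,l}\mathbf 1[\gamma_{j,l}>0]\,\pi_{j,l}.
$$
*Suppose that $G$ lies in a linear space $\mathcal W\subseteq\mathcal L_{J'}$, where $J'$ is disjoint from $J$. Then $F+\mathcal W\subseteq\mathcal L_{J\cup J'}$.*

*Proof.* Define $f_M\in\mathcal L_J$ by $\ell_0=0$ and $\ell_{j,y}=\sum_{l\le y}(M\gamma_{j,l}+\pi_{j,l})$. At each $x$, the sum $\sum_{l\le y}\gamma_{j,l}(x)$ has a unique maximizer $y$, namely the number of open gates of unit $j$. Hence $f_M-MG\to F$ as $M\to\infty$. For $h\in\mathcal W$, the functions $f_M+(h-MG)$ lie in $\mathcal L_{J\cup J'}$ and converge to $F+h$. ∎

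We therefore want $F$ to carry the target while $G$ stays in a space that is cheap to represent. We achieve this by permuting a fixed list of thresholds among the gates, which changes $F$ and leaves $G$ unchanged.

### Encoding by paths

Fix $\varepsilon\in(0,1)$, integers $1\le r\le s$, positive integers $B_1,\dots,B_r$, an integer $E\ge5$, and a positive multiple $Q$ of $s$. Put
$$
B=B_1\cdots B_r,\qquad K_\rho=B_\rho^{\,s-r},\qquad T=\frac{Q^{n-1}}s,\qquad\eta=\frac{3\log E}E<1.
$$
Assume that
$$
8sE\le\varepsilon B,\qquad Q\sum_{\rho=1}^rK_\rho\exp\Big(-\frac{\varepsilon^2T}{3K_\rho}\Big)<1. \tag{4}
$$

Let $\mathcal Z=\{0,\dots,Q-1\}$. For $i\in[n]$ and $z\in\mathcal Z^n$, let $w_i(z)=\sum_{i'\ne i}Q^{i'-1}z_{i'}$. For each value of $z_i$, list the points with that $i$-th coordinate in increasing order of $w_i$:
$$
z^{1,1},\dots,z^{1,s},\ z^{2,1},\dots,z^{2,s},\ \dots,\ z^{T,1},\dots,z^{T,s}.
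$$
We call the sets $\{z^{t,1},\dots,z^{t,s}\}$ the *$i$-runs*. Since $s$ divides $Q$, at most one coordinate varies along a run, namely the first one other than $z_i$. At $z^{t,\sigma}$ that coordinate is congruent to $\sigma-1$ modulo $s$. We will fit the first $r$ points of each run with real parameters and the other $s-r$ points with the choice of path.

A *type* is a pair $(\rho,\delta)$ with $\rho\in[r]$ and $\delta=(\delta_{r+1},\dots,\delta_s)\in\{0,\dots,B_\rho-1\}^{s-r}$. A *stock* is a set of hidden units, each labeled with a type, such that for every type $(\rho,\delta)$ the units with that label have weight at least $(1+\varepsilon)^2T/K_\rho$. For a unit $j$ of type $(\rho,\delta)$, define $\psi_j:\mathcal Z\to\mathbb R$ by
$$
\psi_j(v)=\begin{cases}\eta B_1\cdots B_{\rho-1}\,\delta_\sigma&\text{if }v\equiv\sigma-1\pmod s\text{ with }r<\sigma\le s,\\0&\text{otherwise.}\end{cases}
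$$
These functions depend neither on the target nor on the direction $i$.

**Lemma 12.** *Let $J$ be a stock and $i\in[n]$. Suppose that $f:\mathcal Z^n\to\mathbb R$ varies by at most $\eta E$ on each $i$-run. Then there are functions $\tau_{j,l}:\mathcal Z\to\mathbb Z+\frac12$ and $\lambda_{j,l}:\mathcal Z\to\mathbb R$, for $j\in J$ and $l\in[b_j]$, and a function $h$ on $\mathcal Z^n$ independent of $z_i$, with the following properties.*

1. *For every $j$ we have $\tau_{j,1}\le\dots\le\tau_{j,b_j}$.*
2. *The multiset of all thresholds $\tau_{j,l}(z_i)$ is independent of $z_i$.*
3. *The function*
$$
\Phi(z)=\sum_{j,l}\mathbf 1\big[w_i(z)>\tau_{j,l}(z_i)\big]\Big(\lambda_{j,l}(z_i)+\sum_{i'\ne i}\psi_j(z_{i'})\Big)
$$
*satisfies $|\Phi-f-h|\le\eta$ on $\mathcal Z^n$.*

*Proof.* For $t\in[T]$ and $r<\sigma\le s$, draw $\xi_{t,\sigma}$ independently and uniformly from $\{2E,\dots,B-2E-1\}$. The same numbers are used for all values of $z_i$. Set
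$$
h(z^{t,\sigma})=\eta\sum_{t'\le t}\xi_{t',\sigma}\quad\text{for }\sigma>r,\qquad h(z^{t,\sigma})=0\quad\text{for }\sigma\le r.
$$
This function is independent of $z_i$.

Fix $z_i$. For $\sigma>r$, let $\phi_{t,\sigma}$ be an integer nearest to $(f(z^{t,\sigma})-f(z^{t,r}))/\eta$, and put $\phi_{0,\sigma}=0$. Then $|\phi_{t,\sigma}|\le E$, so $\phi_{t,\sigma}-\phi_{t-1,\sigma}+\xi_{t,\sigma}$ lies in $\{0,\dots,B-1\}$. Write it in mixed radix form:
$$
\phi_{t,\sigma}-\phi_{t-1,\sigma}+\xi_{t,\sigma}=\sum_{\rho=1}^rB_1\cdots B_{\rho-1}\,\delta^{t,\rho}_\sigma,\qquad0\le\delta_\sigma^{t,\rho}<B_\rho. \tag{5}
$$
We say that *step* $(t,\rho)$ requests the type $(\rho,\delta^{t,\rho})$.

We first show that the stock can meet all requests. Exactly $B/B_\rho$ integers in $\{0,\dots,B-1\}$ have a prescribed $\rho$-th digit. By independence over $\sigma$ and the first inequality in (4), step $(t,\rho)$ requests a given type with probability at most
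$$
\Big(\frac{B/B_\rho}{B-4E}\Big)^{s-r}\le\frac1{K_\rho(1-4sE/B)}\le\frac{1+\varepsilon}{K_\rho}.
$$
These events are independent over $t$. By Chernoff's bound, the type is requested more than $(1+\varepsilon)^2T/K_\rho$ times with probability at most $\exp(-\varepsilon^2T/(3K_\rho))$. A union bound and the second inequality in (4) give a choice of $\xi$ for which this happens for no type and no value of $z_i$. Fix that choice.

For each $z_i$, go through the steps $(t,\rho)$ in lexicographic order. Choose a unit $j$ of the requested type that still has an unused index in $[b_j]$, take its smallest unused index $l$, and set
$$
\tau_{j,l}(z_i)=w_i(z^{t,\rho})-\tfrac12.
$$
For every pair $(j,l)$ left over, set $\tau_{j,l}(z_i)=Q^n+\frac12$ and $\lambda_{j,l}(z_i)=0$. Property 1 holds by construction. Property 2 holds because $w_i(z^{t,\rho})$ is independent of $z_i$.

For $\rho\le r$, the terms of $\Phi(z^{t,\rho})$ come exactly from the steps up to and including $(t,\rho)$. We can therefore choose the numbers $\lambda_{j,l}(z_i)$ one step at a time so that $\Phi(z^{t,\rho})=f(z^{t,\rho})$.

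For $\sigma>r$, the same steps contribute at $z^{t,\sigma}$ as at $z^{t,r}$, and these points differ in only one coordinate. The definition of $\psi_j$ and (5) give
$$
\Phi(z^{t,\sigma})-\Phi(z^{t,r})=\eta\sum_{t'\le t}(\phi_{t',\sigma}-\phi_{t'-1,\sigma}+\xi_{t',\sigma})=\eta\phi_{t,\sigma}+h(z^{t,\sigma}).
$$
Property 3 now follows from the choice of $\phi_{t,\sigma}$. ∎

## 6 Superposition of the visible units

In Lemma 12, only the weights attached to $z_i$ carry information about the target. To use almost all parameters, we let each stock work in every direction, on different parts of the visible space. A small part of each alphabet will carry the fixed weights, and the rest will carry thresholds.

### A partition into additive zero sets

Let $k_1,\dots,k_n\ge2$ be integers, and put
$$
U=\sum_i(k_i-1),\qquad\Omega_i=[k_i]\times\{0,\dots,U-1\},\qquad g=k_1\cdots k_nU^{n-2}.
$$
Given a *center* $c\in\prod_i[k_i]$, call a symbol $(v_i,u_i)\in\Omega_i$ *central* if $v_i=c_i$.

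**Lemma 13.** *There are $g$ integer-valued additive functions $\kappa$ on $\Omega=\prod_i\Omega_i$, each with a center, whose zero sets partition $\Omega$. Every zero of $\kappa$ has exactly one noncentral coordinate. For each $i$, every noncentral symbol of $\Omega_i$ is the $i$-th coordinate of exactly one zero of $\kappa$.*

*Proof.* Each $v\in\prod_i[k_i]$ has $U$ neighbors at Hamming distance one. For each $v$, label these neighbors bijectively by the residues modulo $U$. Assign the point $(v,u)\in\Omega$ to the neighbor of $v$ with label $\sum_iu_i$.

Fix a center $c$, a position $i$, and a noncentral symbol $\omega_i=(v_i,u_i)$. For points assigned to $c$ with this $i$-th coordinate, $v$ is determined and the other entries of $u$ have a prescribed sum modulo $U$. There are $U^{n-2}$ such points. Number them from $1$ to $U^{n-2}$.

We define one function for each center $c$ and each number in $[U^{n-2}]$. Let $u^*(i,\omega_i)$ be the $u$-part of the point with that number. Put $\kappa=U^n+\sum_i\kappa_i(\omega_i)$, where
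$$
\kappa_i(\omega_i)=\begin{cases}U^{i-1}u_i&\text{if }\omega_i\text{ is central},\\-U^n-\sum_{i'\ne i}U^{i'-1}u^*_{i'}(i,\omega_i)&\text{otherwise.}\end{cases}
$$
If all coordinates are central, then $\kappa>0$. If at least two are noncentral, then $\kappa\le-U^n+(U^n-1)<0$. If only the $i$-th is noncentral, then $\kappa=\sum_{i'\ne i}U^{i'-1}(u_{i'}-u^*_{i'})$, which vanishes exactly when $u=u^*$. Thus the zeros of $\kappa$ are precisely the points assigned to $c$ with the chosen number. ∎

### A finite error bound

**Proposition 14.** *Assume (4) and $|\mathcal X_i|=k_iUQ$ for all $i$. Suppose that the hidden layer contains $g$ stocks and $n$ further sets, each of weight at least $|\mathcal X|/Q^2$, with all $g+n$ sets pairwise disjoint. Then*
$$
D_{\mathcal X,\mathcal Y}\le\frac{9\log^2E+6s}{E^2}.
$$

*Proof.* Identify $\mathcal X_i$ with $\Omega_i\times\mathcal Z$ and write $x_i=(\omega_i,z_i)$. We call the sets $\{\omega\}\times\mathcal Z^n$ *cells*. Let $\mathcal W$ be the space of sums $h_1+\dots+h_n$, where $h_i:\mathcal X\to\mathbb R$ is independent of $z_i$. Membership in $\mathcal W$ can be checked cell by cell. Since $n\ge2$, this space contains every function that is additive on each cell.

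Fix $i$ and some $i'\ne i$. Partition $\mathcal X$ into boxes by fixing $\omega_i$ and all $x_{i''}$ with $i''\notin\{i,i'\}$. On each box, $h_i$ depends on $x_{i'}$ alone. The number of boxes is $|\mathcal X|/(Q|\mathcal X_{i'}|)\le|\mathcal X|/Q^2$. By Lemma 9, $\mathcal W\subseteq\mathcal L_{J'}$, where $J'$ is the union of the $n$ further sets.

Give each function $\kappa$ of Lemma 13 its own stock. Each $\omega\in\Omega$ is a zero of exactly one $\kappa$, and has one noncentral position $i$ for that $\kappa$. Divide its cell into $i$-runs. This partitions $\mathcal X$ into runs of $s$ points.

Let $f:\mathcal X\to\mathbb R$ vary by at most $\eta E$ on each run. Apply Lemma 12 to every cell, with its stock and its direction. Fix $\kappa$. A noncentral symbol $\omega_i$ determines a unique zero of $\kappa$. Hence the resulting thresholds and constants define functions $\tau^i_{j,l}(x_i)$ and $\lambda^i_{j,l}(x_i)$ on the symbols $x_i$ whose part $\omega_i$ is noncentral. Give the units in the stock of $\kappa$ the gates
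$$
\begin{aligned}
\gamma_{j,l}(x)&=C\kappa(\omega)+\sum_{i:\ \omega_i\text{ central}}Q^{i-1}z_i-\sum_{i:\ \omega_i\text{ noncentral}}\tau^i_{j,l}(x_i),\\
\pi_{j,l}(x)&=\sum_{i:\ \omega_i\text{ central}}\psi_j(z_i)+\sum_{i:\ \omega_i\text{ noncentral}}\lambda^i_{j,l}(x_i).
\end{aligned}
$$
These functions are additive, and $\gamma_{j,l}$ is nonincreasing in $l$. Choose $C$ so large that $\gamma_{j,l}$ has the sign of $\kappa$ wherever $\kappa\ne0$. The contributions of this stock to the functions $F$ and $G$ of Lemma 11 are as follows.

- On a cell with $\kappa\ne0$, its gates are all open or all closed. Both contributions are additive on the cell.
- On a cell with $\kappa=0$ and direction $i$, we have $\gamma_{j,l}=w_i(z)-\tau^i_{j,l}(x_i)\ne0$. The contribution to $G$ is independent of $z_i$, by property 2. The contribution to $F$ is within $\eta$ of $f$ plus a function independent of $z_i$, by property 3.

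Summing over all stocks shows that $G\in\mathcal W$ and that $F$ is within $\eta$ of $f+\mathcal W$. By Lemma 11, $f+\zeta\in\mathcal L_{[m]}$ for some $\zeta$ with $|\zeta|\le\eta$.

Now let $p\in\Delta(\mathcal X)$. Write $R(x)$ for the run containing $x$, and set
$$
p'(x)=p(x)+E^{-2}\Big(p(R(x))+\frac s{|\mathcal X|}\Big).
$$
This positive function has total mass $1+2s/E^2$. On each run, its values have ratio at most $E^2+1\le E^3=e^{\eta E}$. We may therefore take $f=\log p'$. Let $\hat p=p'e^\zeta/Z$, where $Z$ normalizes. Using $p\le p'$, $\log Z\le Z-1$, and $|\zeta|\le\eta<1$, we obtain
$$
D(p\|\hat p)\le Z-1-\sum_xp(x)\zeta(x)\le\sum_xp(x)\big(e^{\zeta(x)}-1-\zeta(x)\big)+\frac{2es}{E^2}\le\eta^2+\frac{6s}{E^2}.\qquad∎
$$

### Allocating the hidden units

It remains to choose the parameters. We use the following greedy observation. A set of units with all $b_j\le\beta$ contains disjoint subsets of weights at least $W_1,\dots,W_k$ whenever its weight is at least $\sum_lW_l+k\beta$.

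We first round up the alphabets. Assume (A1), fix $\varepsilon$ and $s$, and let $q=\min_i|\mathcal X_i|$, so that $q\to\infty$. Fix an integer $k\ge2$ with $(1+1/k)^n/(1-1/k)<1+\varepsilon$. Put $k_i=\lceil k|\mathcal X_i|/q\rceil$. Then $k_i$, $U$, and $g$ are bounded. Let $Q$ be the least multiple of $s$ with $kUQ\ge q$, and let $\mathcal X'$ have alphabets of sizes $k_iUQ$. We have
$$
|\mathcal X_i|\le|\mathcal X'_i|\le(1+1/k+o(1))|\mathcal X_i|,\qquad U^2Q=\sum_i(k_i-1)UQ\ge(1-1/k)d_{\mathcal X}.
$$
Consequently, far enough along the sequence,
$$
gT=\frac{|\mathcal X'|}{sU^2Q}\le(1+\varepsilon)\frac{d_{\mathcal Y}}{\alpha s},\qquad T=\Theta(q^{n-1}),\qquad\frac{|\mathcal X'|}{Q^2}=O(q^{n-2}). \tag{6}
$$
Here $\alpha$ still refers to $\mathcal X$. Since $D_{\mathcal X,\mathcal Y}\le D_{\mathcal X',\mathcal Y}$, it suffices to apply Proposition 14 to $\mathcal X'$.

*Proof of Theorem 6.* We have $H_{\mathcal X}\le\log(n+1)$ and $H_{\mathcal Y}\to\infty$. Theorem 3 therefore gives the required lower bound on the expected error, and hence on the maximal error. It remains to bound the maximal error from above.

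Write $d=d_{\mathcal Y}=\Theta(q^{n-1})$. By (A3), $\log m\le C_0H_{\mathcal Y}$ for some constant $C_0\ge1$. Fix $\varepsilon\in(0,1)$, and fix integers $r<s$ with
$$
r\ge C_0/\varepsilon,\qquad\alpha_0(1+\varepsilon)^{-6}\le r/s\le\alpha_0(1+\varepsilon)^{-5}.
$$

Order the hidden units by decreasing size. By (A2), they can be cut into consecutive classes $I_0,\dots,I_r$, each of weight $(1+o(1))d/(r+1)$. Let $\beta_\rho=\max_{j\in I_\rho}b_j$ and $L_\rho=\log(d/\beta_\rho)$. Since $m\beta_\rho\ge b(I_\rho)$, we have $L_\rho\le\log m+O(1)$.

For $\rho\in[r]$, every unit in $I_{\rho-1}$ has $b_j\ge\beta_\rho$. That class thus contributes at most $b(I_{\rho-1})L_\rho/d$ to $H_{\mathcal Y}$. By concavity, $I_r$ contributes at most $b(I_r)\log(m)/d+1$. The index $j=0$ contributes at most $1$. Hence
$$
(r+1)H_{\mathcal Y}\le L_1+\dots+L_r+(1+o(1))\log m,
$$
and eventually
$$
L_1+\dots+L_r\ge(1-\varepsilon)rH_{\mathcal Y}. \tag{7}
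$$

Choose
$$
B_\rho=\Big\lfloor\exp\frac{(1-\varepsilon)L_\rho}{s-r}\Big\rfloor,\qquad E=\Big\lfloor\frac{\varepsilon B}{8s}\Big\rfloor.
$$
By (7), $E\to\infty$ and
$$
\log E\ge(1-\varepsilon)^2\frac r{s-r}H_{\mathcal Y}-O(1). \tag{8}
$$
The first inequality in (4) holds by the choice of $E$. The second holds eventually, because $K_\rho\le(d/\beta_\rho)^{1-\varepsilon}\le d^{1-\varepsilon}$, $T=\Theta(d)$, and $Q=O(d)$.

For all $g$ stocks, we take the units of the types $(\rho,\delta)$ from $I_\rho$. By the greedy observation, this is possible if
$$
b(I_\rho)\ge(1+\varepsilon)^2gT+gK_\rho\beta_\rho.
$$
The last term is at most $gd(\beta_\rho/d)^\varepsilon=o(d)$. By (6) and the choice of $r$ and $s$, the first term satisfies
$$
(1+\varepsilon)^2gT\le\frac{1+o(1)}{(1+\varepsilon)^2}\cdot\frac dr\le\frac{1+o(1)}{1+\varepsilon}\cdot\frac d{r+1}.
$$
Thus the stocks eventually exist. The $n$ further sets require weight $O(q^{n-2})+n\beta_0=o(d)$ and can be taken from $I_0$.

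Proposition 14 and (8) now give
$$
\liminf\frac{\log(1/D_{\mathcal X,\mathcal Y})}{H_{\mathcal Y}}\ge2(1-\varepsilon)^2\frac r{s-r}.
$$
As $\varepsilon\to0$, the right side tends to $2\alpha_0/(1-\alpha_0)$. ∎

*Proof of Proposition 8.* Fix $\varepsilon\in(0,1)$ with $(1+\varepsilon)^3<\liminf\alpha$, and take $r=s=1$. There is then a single type and $K_1=1$, whatever the value of $B_1$. The second inequality in (4) holds eventually. By (6) and (A2), the stocks and the further sets require total weight at most $(1+\varepsilon)^3d_{\mathcal Y}/\alpha+o(d_{\mathcal Y})$, which is eventually available.

None of these requirements involves $E$. For each model far enough along the sequence, we may therefore take $E$ arbitrarily large, with $B_1\ge8E/\varepsilon$. Proposition 14 gives $D_{\mathcal X,\mathcal Y}=0$. ∎

## 7 Discussion

For large visible alphabets, the parameter count determines where universal approximation begins. Below that threshold, it is the entropy of the hidden layer that sets the scale of the error. This gives a quantitative advantage of distributed representations over mixtures, both for worst-case targets and for typical ones. It also shows that, in the range of Theorem 6, the bound of Montúfar and Morton can be improved to the power law obtained here, and that the exponent cannot be improved further.

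The lower bound is explicit and holds for all finite state spaces. The matching construction is asymptotic, keeps the number of visible units fixed, and lets some weights tend to infinity. We have not estimated the $o(1)$ term in the exponent.

Several questions are left open by this analysis. Can the contribution of $H_{\mathcal X}$ in Theorem 3 be attained when the number of visible units grows? What is the exponent when one hidden unit holds a fixed fraction of the hidden states, or when (A3) fails? How large must the weights be to achieve the error in Theorem 6?
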